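# Minimax Regret for Pessimistic Causal Reinforcement Learning with Mediators

Claude

*Autonomous unpublished manuscript*

## Abstract

Observational data for sequential decision making are often confounded, and they rarely cover every candidate policy. When a front-door mediator is recorded, the PESCAL algorithm of Wang et al. (2024a) handles both difficulties in part. Its regret bound requires coverage of the states visited by all policies and a floor on the mediator probabilities, and it is at least quadratic in the effective horizon $H$.

We first show that, under the same assumptions, a one-line change to PESCAL lowers the cost of estimating the action and mediator distributions from $H^2$ to $H^{3/2}$. We then give an algorithm that needs coverage of a single policy, needs no floor, and allows continuous actions and mediators. Under realizability and completeness for policy evaluation, its regret on $N$ transitions has leading term
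$$H^{3/2}\sqrt{c_s(c_a+H\chi)L/N}.$$
Here $c_s$ and $c_a$ measure state and action coverage, $L$ is the log-cardinality of the function classes, and $\chi$ is a chi-square divergence measuring how strongly actions move the mediator. The algorithm does not need to know $c_s$, $c_a$ or $\chi$. A lower bound for stationary trajectories matches this term jointly in all six parameters.

## 1 Introduction

Offline reinforcement learning (RL) aims to find a good policy from logged data, without further experimentation. Observational logs raise two obstacles. Unrecorded variables may have influenced both the actions and the outcomes. In addition, the logs may say little about the states and actions that a new policy would visit.

Wang et al. (2024a) studied both obstacles in the confounded mediated Markov decision process (M2DP), where an action affects the system only through an observed mediator. In their ride-sharing example, the action is a coupon and the mediator is the discount that the passenger finally sees. Their algorithm, PESCAL, penalizes the estimated mediator distribution. As they point out, this relieves distributional shift only partially, because the states reached by every policy must still be covered. They also leave continuous actions and mediators open.

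The example suggests a further question. If a coupon changes the distribution of the discount only slightly, a logged trajectory resembles a trajectory of the target policy for many steps. Long-horizon learning should then be easier. We determine how much easier.

### 1.1 Contributions

First, we sharpen Theorem 3 of Wang et al. (2024a) under its own hypotheses, with the same inputs and computational cost (Theorem 1).

Second, we give an end-to-end regret bound under single-policy coverage (Theorem 2). This is our main result. Its horizon dependence ranges from $H^{3/2}$ for weak actions to $H^2$ for strong ones, whereas the end-to-end analysis of Wang et al. (2024a) gives $H^3$. The mixing time of the data enters only a term of order $1/N$. The theorem uses completeness for policy evaluation in place of completeness for the optimality operator, and Section 4 discusses this difference.

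Finally, we prove that the leading term is minimax optimal (Theorem 3).

### 1.2 Related Works

Front-door adjustment (Pearl, 2009) was applied to off-policy evaluation by Shi et al. (2022), whose estimator also uses ratios of mediator probabilities. Pessimistic learning under confounding has been developed with instruments (Fu et al., 2022), proxies (Lu et al., 2022) and several source domains (Liao et al., 2026). We know of no earlier minimax regret rate for the M2DP.

Without confounding, Xie et al. (2021) obtain regret of order $H^2/\sqrt N$ under single-policy coverage and completeness. Xi and Xie (2026) prove that $H^2$ is necessary for independent transitions, and that $H^{3/2}$ is attainable with a simulator. Likelihood-based pessimism (Uehara and Sun, 2022) also has an improved horizon dependence when the whole transition law is modeled (Wang et al., 2024b). We use neither a simulator nor a transition model.

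Several of our tools come from earlier work:

- Pessimism at the initial state follows Xie et al. (2021), and testing Bellman residuals against auxiliary functions follows Zanette and Wainwright (2022).
- Our test statistic combines multi-step importance weighting (Precup et al., 2000) with betting (Waudby-Smith and Ramdas, 2024). It is related to logarithmic smoothing (Sakhi et al., 2024).
- Our lower bound uses the hidden partitions of Foster et al. (2022) and the slow and fast states of Xi and Xie (2026). In the latter construction a trajectory would reveal the speed of a state, so we add confounded resets and a ladder of auxiliary states.

### 1.3 Organization of the Paper

Section 2 describes the model and the existing guarantee. Section 3 presents the algorithms, Section 4 states the results, and Section 5 discusses their limits. All proofs are in the Supplementary Materials.

## 2 Preliminaries

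### 2.1 Confounded MDP with Mediator

States, confounders, actions and mediators take values in standard Borel spaces $\mathcal S,\mathcal C,\mathcal A,\mathcal M$. Mediator laws have densities with respect to a fixed $\sigma$-finite measure $dm$. Rewards are rescaled to $[0,1]$, the discount factor is $\gamma$, and $H=1/(1-\gamma)$. We write $\rho(f)=\int f\,d\rho$, and $\lesssim$ hides absolute constants only.

**Assumption 1 (Front-door Model).** Conditionally on everything generated earlier, the offline variables are drawn as
$$C_t\sim p_c(\cdot|S_t),\quad A_t\sim p_a(\cdot|S_t,C_t),\quad M_t\sim p_m(\cdot|S_t,A_t),\quad (R_t,S_{t+1})\sim K(\cdot|S_t,C_t,M_t).$$
The confounder $C_t$ is not observed.

Let $p_b(\cdot|s)$ be the offline law of $A_t$ given $S_t=s$. A stationary policy $\pi$ replaces the second draw by $A_t\sim\pi(\cdot|S_t)$. Denote its value function by $V^\pi$, its return from the initial law $\rho_0$ by $J(\pi)=\rho_0(V^\pi)$, and its normalized discounted state visitation law by $\rho^\pi$. An optimal policy is denoted by $\pi^*$, with value function $V^*$.

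For a candidate mediator model $p$, put $p^\pi(m|s)=\int\pi(da|s)p(m|s,a)$ and
$$\mathcal KV(s,m)=\iint\{r+\gamma V(s')\}K(dr,ds'|s,c,m)\,p_c(dc|s),\qquad \mathcal B_p^\pi V(s)=\int p^\pi(m|s)\,\mathcal KV(s,m)\,dm .$$
The operator $\mathcal B_p^\pi$ is an affine, monotone $\gamma$-contraction that preserves the range $[0,H]$. The fixed point of $\mathcal B^\pi:=\mathcal B^\pi_{p_m}$ is $V^\pi$. Telescoping gives, for bounded $f$,
$$J(\pi)-\rho_0(f)=H\rho^\pi(\mathcal B^\pi f-f).\tag{1}$$

### 2.2 The Guarantee for PESCAL

Let $\rho^{\mathcal D}$ be the state distribution of the data, and let
$$Q^*(s,a,m)=\mathbb E\{R_t+\gamma V^*(S_{t+1})\mid S_t=s,A_t=a,M_t=m\}.$$
PESCAL takes estimates $\widehat Q\in[0,H]$, $\widehat p_b$ and $\widehat p_m$, together with a width function $\Delta$. Wang et al. (2024a) work under the following conditions.

**Conditions (W).** The sets $\mathcal A$ and $\mathcal M$ are finite, and $p_m\ge1/c_4$. Every stationary $\pi$ satisfies $\rho^\pi\le c_1\rho^{\mathcal D}$. The policy $\pi^*$ is deterministic, with $p_b(\pi^*(s)|s)\ge1/c_3$ for all $s$. For each $(s,a,m)$, the inequality $|\widehat p_m-p_m|(m|s,a)\le\Delta(s,a,m)$ holds with probability at least $1-\alpha$.

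Let $(S,A,M)$ be an independent draw from the data distribution, and define
$$e_Q^2=\mathbb E(\widehat Q-Q^*)^2(S,A,M),\qquad e_b^2=\mathbb E\,\mathrm{KL}\{p_b(\cdot|S)\|\widehat p_b(\cdot|S)\},\qquad e_m=\sum_m\{\mathbb E\Delta^2(S,A,m)\}^{1/2}.$$
Their Theorem 3 bounds the expected regret of PESCAL by a constant times
$$H\sqrt{c_1c_4}\,e_Q+H^2\sqrt{c_1}\,(e_b+\sqrt{c_3}\,e_m)+H^2\alpha(|\mathcal A|+|\mathcal M|).\tag{2}$$
The factor $\sqrt{c_4}$ appears in their proof and is absorbed into the constant in their statement. Their analysis of $e_Q$ requires every action to be covered, and it makes the first term of order $H^3/\sqrt N$ up to logarithms.

## 3 Pessimistic Learning with Mediators

### 3.1 PESCAL with Local Centering

PESCAL makes $\widehat Q$ nonnegative by subtracting its global minimum. Its penalty therefore scales with the full range of the value function. We subtract a separate minimum at each state. With $\widehat F(s,m)=\sum_{\tilde a}\widehat p_b(\tilde a|s)\widehat Q(s,\tilde a,m)$, define
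$$\check\pi(s)\in\arg\max_a\sum_m\{\widehat p_m(m|s,a)-\Delta(s,a,m)\}_+\Big\{\widehat F(s,m)-\min_{m'}\widehat F(s,m')\Big\}.\tag{3}$$

### 3.2 Mediator-weighted Pessimistic Testing

The data consist of $n$ independent trajectories with $T$ transitions each, and $N=nT$. The algorithm uses finite classes $\Pi$ of stationary policies and $\mathcal P_m$ of mediator models. It also uses finite classes $\mathcal V$ and $\mathcal U$ of functions $\mathcal S\to[0,H]$. Its remaining inputs are $\rho_0$, a tolerance $\varepsilon\in[0,1]$ and a level $\delta\in(0,1)$. Set
$$\mathcal G=\{2^{-i}:0\le i\le\lceil\log_2N\rceil\},\qquad L_m=\ln(9|\mathcal P_m|/\delta),\qquad L=2L_m+\ln(H|\mathcal G|^2|\Pi||\mathcal V||\mathcal U|).$$

**Intuition.** The value function is the smallest $V$ with $V\ge\mathcal B^\pi V$. We therefore discard $V$ only when the data show that it is too small somewhere. Mediator ratios turn a block of $j$ logged steps into $j$ steps of the target policy. Long blocks accumulate a Bellman error, and their weights have bounded variance when actions move the mediator little. A one-sided test stays valid even for policies whose weights are unbounded.

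For $j\le\min(H,T)$, cut each trajectory into $\lfloor T/j\rfloor$ consecutive blocks of $j$ transitions. Index time within a block by $0,\dots,j$. Given $\pi\in\Pi$, $p,\bar p\in\mathcal P_m$, $V\in\mathcal V$, $U\in\mathcal U$ and $x,y\in\mathcal G$, compute on each block
$$Y=\prod_{t<j}\frac{\min\{p^\pi(M_t|S_t),\,2\bar p^\pi(M_t|S_t)\}}{\bar p(M_t|S_t,A_t)}\cdot\Big\{\sum_{t<j}\gamma^tR_t+\gamma^jV(S_j)\Big\},$$
$$Z=\frac{y}{104H}\,\mathbb I\{U(S_0)-V(S_0)>xH\}\,\{Y-V(S_0)-2\varepsilon\}.$$
Note that $Z>-1/2$.

**Algorithm 1 (Mediator-weighted Pessimistic Testing).**

1. Let $\Lambda(p)$ be the product of $p(M|S,A)$ over all $N$ transitions. Set $\widehat{\mathcal P}=\{p\in\mathcal P_m:\Lambda(p)\ge e^{-L_m}\max_{p'}\Lambda(p')\}$.
2. For each $\pi$, *retain* the pair $(p,V)\in\widehat{\mathcal P}\times\mathcal V$ if $\sum_{\rm blocks}\ln(1+Z)\le L$ for every $\bar p\in\widehat{\mathcal P}$ and every $U,j,x,y$.
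3. Let $\underline J(\pi)$ be the minimum of $\rho_0(V)$ over retained pairs, or $0$ if there are none.
4. Output $\widehat\pi\in\arg\max_{\pi\in\Pi}\underline J(\pi)$.

The algorithm needs no estimate of $p_b$ and no confidence band for a Q-function.

## 4 Theoretical Guarantees

We begin with the rule (3).

**Theorem 1 (Convergence with Local Centering).** *Under Assumption 1 and Conditions (W),*
$$\mathbb E[J(\pi^*)-J(\check\pi)]\lesssim H\sqrt{c_1c_4}\,e_Q+H^{3/2}\sqrt{c_1\min(c_4,H)}\,(e_b+\sqrt{c_3}\,e_m)+H^2c_1\alpha|\mathcal A||\mathcal M|.$$

The proof is in Supplementary S.1. The second term is never larger than its counterpart in (2), and for a fixed floor it is smaller by a factor of order $\sqrt H$. The coefficient of $\alpha$ is larger than in (2), because we take a union bound and account for the dependence of $\rho^{\check\pi}$ on the data. With exponential tail bounds, $\alpha$ can be made negligible at a logarithmic cost in $\Delta$.

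We now drop Conditions (W). Fix a comparator $\pi^\circ\in\Pi$, for example an optimal policy.

**Assumption 2 (Stationarity and Mixing).** Each trajectory is stationary with state law $\rho^{\mathcal D}$. Let $\beta(t)=\int\rho^{\mathcal D}(ds)\|\mathbb P(S_t\in\cdot|S_0=s)-\rho^{\mathcal D}\|_{\rm TV}$. The integer $\tau\ge1$ satisfies $\beta(\tau)\le\delta/(36N^2)$.

**Assumption 3 (Single-policy Coverage).** Both $\rho_0$ and $\rho^{\pi^\circ}$ are at most $c_s\rho^{\mathcal D}$, and $\pi^\circ(\cdot|s)\le c_a\,p_b(\cdot|s)$ for all $s$.

**Assumption 4 (Realizability and Completeness).**

1. $p_m\in\mathcal P_m$.
2. For each $\pi\in\Pi$, some $V\in\mathcal V$ has $\|V-V^\pi\|_\infty\le\varepsilon$.
3. For each $p\in\mathcal P_m$, $V\in\mathcal V$ and $1\le j\le H$, some $U\in\mathcal U$ has $\|U-(\mathcal B_p^{\pi^\circ})^jV\|_\infty\le j\varepsilon$.

Exponential mixing gives $\tau=O(\ln(N/\delta))$. When the logged trajectories start from $\rho_0$, Conditions (W) imply Assumption 3 for $\pi^*$ with $c_s=c_1$ and $c_a=c_3$. Part 3 of Assumption 4 holds with $\mathcal U=\mathcal V$ whenever $\mathcal V$ is closed under each $\mathcal B_p^{\pi^\circ}$ up to error $\varepsilon$.

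Wang et al. (2024a) control $e_Q$ by assuming closure under the optimality operator. That assumption and Assumption 4 do not imply each other. Some change is to be expected, since optimality closure is insufficient under single-policy coverage even without confounding (Liu et al., 2026).

In place of the mediator floor, we use the divergence
$$\chi(p)=\sup_s\int p_b(da|s)\int\frac{p^{\pi^\circ}(m|s)^2}{p(m|s,a)}\,dm-1 .$$
It vanishes when actions do not affect the mediator. A floor $p\ge1/c_4$ gives $\chi(p)\le c_4-1$.

**Theorem 2 (Convergence of Algorithm 1).** *Suppose Assumptions 1–4 hold, and fix $\chi\ge0$. With probability at least $1-\delta$ the following holds. If either*

*(a) $\chi(p)\le\chi$ for every $p\in\widehat{\mathcal P}$, or (b) $\chi(p_m)\le\chi$ and $\chi\ge1$,*

*then*
$$J(\pi^\circ)-J(\widehat\pi)\lesssim H^{3/2}\sqrt{\frac{c_s\{c_aL_m+(1+H\chi+H/T)L\}}{N}}+\frac{H^2c_s\tau L}{N}+H\varepsilon .$$

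The proof is in Supplementary S.2. We add three remarks.

First, take $\chi=c_4$ in (b) under the coverage and floor in Conditions (W). The leading term is then at most of order
$$H^{3/2}\sqrt{c_1c_3L_m/N}+H^2\sqrt{c_1c_4L/N}.$$
This includes the cost of learning the value function and requires no coverage of suboptimal actions. Under (a) with $\chi\le1/H$ and $T\ge H$, the whole leading term is of order $H^{3/2}$.

Second, the bound does not involve $|\mathcal A|$ or $|\mathcal M|$. The constant $c_a$ is used only in the Hellinger comparison (S2) below. That comparison can be assumed directly when $\pi^\circ$ is deterministic and actions are continuous.

Third, replacing $\rho_0$ by an estimate $\widehat\rho_0$ in Algorithm 1 adds at most $2\max_{V\in\mathcal V}|\widehat\rho_0(V)-\rho_0(V)|$ to the bound.

**Theorem 3 (Minimax Lower Bound).** *Let $H\ge2$, $c_s\ge8$, $c_a\ge4$ and $\chi>0$, and let $d\ge1$ and $N\ge H$ be integers. There are an initial law $\rho_0$, classes with $|\Pi|,|\mathcal P_m|\le2^d$, $|\mathcal V|\le4^d$ and $|\mathcal U|\le16^dH$, and a finite family of M2DPs with the following properties.*

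*(i) Every member satisfies Assumptions 1–4 with $\pi^\circ=\pi^*$ and $\varepsilon=0$. It also satisfies $\beta(t)\le\{1-1/(4H)\}^t$ and $\max_{p\in\mathcal P_m}\chi(p)\le\chi$.*

*(ii) For every rule that maps one trajectory of $N$ transitions to a stationary, possibly randomized, policy $\widehat\pi$, some member has*
$$\mathbb E[J(\pi^*)-J(\widehat\pi)]\gtrsim\min\Big\{H,\ H^{3/2}\sqrt\chi,\ H^{3/2}\sqrt{c_s(c_a+H\chi)d/N}\Big\}.$$

The proof is in Supplementary S.3. To compare the two theorems, take $T=N$ and $\delta=1/N$. For models satisfying (i), we have $\tau\lesssim H\ln N$ and $L\lesssim d+\ln N$. Suppose that $d\ge\ln N$ and
$$N\ge c_sd\max\{H^3\ln^2N,\ (c_a+H\chi)(H+1/\chi)\}.$$
Then the minimax expected regret is
$$H^{3/2}\sqrt{c_s(c_a+H\chi)d/N}$$
up to absolute constants. Estimating the mediator law is the bottleneck when $H\chi<c_a$, and estimating the value function is the bottleneck otherwise.

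## 5 Discussion

In a confounded M2DP, coverage of one policy suffices, and the horizon dependence is governed by how strongly actions move the mediator.

Some questions remain. Algorithm 1 enumerates its function classes, so Theorem 2 is a statistical guarantee, and we do not give an efficient implementation. For $\chi<1$, the divergence bound is required for all mediator models that pass the likelihood test, rather than for the true model alone. We do not claim that the terms involving $\tau$ and $T$ are sharp. Finally, the lower bound concerns single-policy coverage with a general initial law, and faster rates may be possible under all-policy coverage.

# Supplementary Materials

We prove Theorems 1, 2 and 3 in turn. For densities $u,v$, write $h^2(u,v)=\int(\sqrt u-\sqrt v)^2$. This quantity is jointly convex and is at most $\min\{2,\mathrm{KL}(u\|v)\}$.

## S.1 Proof of Theorem 1

We first record two variance inequalities. Versions of the first are used by Wang et al. (2024b). Versions of the second appear in Azar et al. (2013) and Xi and Xie (2026).

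**Lemma S1.** *(i) If $|F-c|\le H$ for a constant $c$, then*
$$\Big|\int(u-v)F\Big|\le2h(u,v)\Big\{\int u(F-c)^2\Big\}^{1/2}+Hh^2(u,v).$$
*(ii) For $f:\mathcal S\to[0,H]$, let $\sigma^2(s)$ be the variance of $R_0+\gamma f(S_1)$ given $S_0=s$ under $\pi$. Then*
$$\rho^\pi(\sigma^2)\le2H+2H\rho^\pi\{(\mathcal B^\pi f-f)_+\}.$$

*Proof.* For (i), replace $F$ by $F-c$, write $u-v=2\sqrt u(\sqrt u-\sqrt v)-(\sqrt u-\sqrt v)^2$, and apply the Cauchy–Schwarz inequality.

For (ii), let $P$ be the state kernel of $\pi$, and let $\tilde f=H-f$. We have $H-R_0-\gamma f(S_1)=1-R_0+\gamma\tilde f(S_1)$, whose square is at most $2H+\gamma\tilde f^2(S_1)$. Hence
$$\sigma^2\le2H+\gamma P\tilde f^2-(H-\mathcal B^\pi f)^2 .$$
Integrate this, using $\gamma\rho^\pi P\le\rho^\pi$ and $\tilde f^2-(H-\mathcal B^\pi f)^2\le2H(\mathcal B^\pi f-f)_+$. ∎

Fix the data and a state $s$. Put $F(s,m)=\sum_{\tilde a}p_b(\tilde a|s)Q^*(s,\tilde a,m)$. Under Assumption 1, $M_t$ is independent of $C_t$ given $(S_t,A_t)$, so $F=\mathcal KV^*$. Let $c=\mathcal B^{\check\pi}V^*(s)$. Define $\sigma$ by Lemma S1(ii) with $f=V^*$ and $\pi=\check\pi$, and set
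$$\bar\sigma=\min(\sqrt{c_4}\,\sigma,H),\qquad h=h\{p_b(\cdot|s),\widehat p_b(\cdot|s)\},\qquad e^2=\sum_{\tilde a,m}p_b(\tilde a|s)p_m(m|s,\tilde a)(\widehat Q-Q^*)^2(s,\tilde a,m).$$

Under $\check\pi$, draw an additional, unused action $\tilde A\sim p_a(\cdot|s,C_0)$. It is independent of $M_0$, and $Q^*(s,\tilde A,M_0)$ is the conditional mean of $R_0+\gamma V^*(S_1)$ given $(\tilde A,M_0)$. Its variance is therefore at most $\sigma^2$. The floor now gives, for every $m$,
$$\sum_{\tilde a}p_b(\tilde a|s)\{Q^*(s,\tilde a,m)-c\}^2\le\bar\sigma^2,\qquad\sum_{\tilde a}p_b(\tilde a|s)(\widehat Q-Q^*)^2(s,\tilde a,m)\le c_4e^2 .$$
Thus $|F(s,m)-c|\le\bar\sigma$. By Lemma S1(i),
$$\omega:=\max_m|\widehat F-F|(s,m)\le\sqrt{c_4}\,e+2h(\bar\sigma+\sqrt{c_4}\,e)+Hh^2\le4\sqrt{c_4}\,e+2h\bar\sigma+Hh^2 .$$

Let $\mathcal E(s)$ be the event that all $|\mathcal A||\mathcal M|$ confidence inequalities hold at $s$. Write $\underline p=(\widehat p_m-\Delta)_+$, $G=\widehat F-\min_m\widehat F$ and $D=\min\{1,2\sum_m\Delta(s,\pi^*(s),m)\}$. On $\mathcal E(s)$, the definition (3) gives
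$$\sum_mp_m^{\check\pi}G\ge\sum_m\underline p^{\check\pi}G\ge\sum_m\underline p^{\pi^*}G\ge\sum_mp_m^{\pi^*}G-D\max_mG .$$
Since $\max_mG\le2\bar\sigma+2\omega$, we obtain
$$(V^*-\mathcal B^{\check\pi}V^*)(s)\le4\omega+2D\bar\sigma+H\,\mathbb I\{\mathcal E^c(s)\}.$$

Because $\mathcal B^{\check\pi}V^*\le V^*$, Lemma S1(ii) gives $\rho^{\check\pi}(\bar\sigma^2)\le2H\min(c_4,H)$. Write $\rho=\rho^{\check\pi}$. By (1) and the Cauchy–Schwarz inequality, the regret is at most a constant times
$$H\sqrt{c_4\rho(e^2)}+H^{3/2}\sqrt{\min(c_4,H)}\Big\{\sqrt{\rho(h^2)}+\sqrt{\rho(D^2)}\Big\}+H^2\rho(h^2)+H^2\rho(\mathbb I_{\mathcal E^c}).$$
Regret never exceeds $H$, and
$$\min(H,H^2z)\le H^{3/2}\sqrt z\qquad(z\ge0).\tag{S1}$$
So the third term is absorbed by the second. Finally, use $\rho\le c_1\rho^{\mathcal D}$ and $p_b(\pi^*(s)|s)\ge1/c_3$, and take expectations with the inequalities of Minkowski and Jensen. ∎

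## S.2 Proof of Theorem 2

The proof has four steps. Step 1 analyzes the likelihood set. Step 2 shows that $\underline J$ is a lower confidence bound. Step 3 bounds the multi-step Bellman error of retained pairs, and Step 4 converts this into a regret bound.

Put $\delta_0=\delta/9$, $\mathcal B_p=\mathcal B_p^{\pi^\circ}$, and
$$k=\max\{1,\lfloor\min(1/\chi,H,T)\rfloor\},\qquad v=(1+\chi)^k,\qquad x_0=\sqrt{c_svkL/N}+12k\varepsilon/H .$$
If $\chi\le1$, then $v\le e$. If $\chi\ge1$, then $k=1$ and $v\le2\chi$. In both cases $v/k\lesssim\chi+1/H+1/T$. Therefore
$$H^2x_0/k=H^2\sqrt{c_svL/(kN)}+12H\varepsilon$$
is at most a constant times the claimed bound. Since $k\le H$, the theorem is trivial when $x_0>1$. We assume $x_0\le1$.

***Step 1.*** Define
$$h_p^2(s)=h^2\{p_m^{\pi^\circ}(\cdot|s),p^{\pi^\circ}(\cdot|s)\},\qquad\bar h_p^2(s)=\int p_b(da|s)\,h^2\{p_m(\cdot|s,a),p(\cdot|s,a)\}.$$
Convexity and Assumption 3 give
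$$h_p^2\le c_a\bar h_p^2.\tag{S2}$$

Let $S_{(1)},\dots,S_{(N)}$ be the starting states of the transitions. Given the past and $S_t$, the variable $\sqrt{(p/p_m)(M_t|S_t,A_t)}$ has mean $1-\bar h_p^2(S_t)/2$. Hence both
$$\frac{\Lambda(p)}{\Lambda(p_m)}\qquad\text{and}\qquad\sqrt{\frac{\Lambda(p)}{\Lambda(p_m)}}\,\exp\Big\{\frac12\sum_i\bar h_p^2(S_{(i)})\Big\}$$
have mean at most one. By Markov's inequality and a union bound, with probability at least $1-2\delta_0$,
$$p_m\in\widehat{\mathcal P},\qquad\text{and}\qquad\sum_ih_p^2(S_{(i)})\le3c_aL_m\ \text{ for all }p\in\widehat{\mathcal P}.\tag{S3}$$

Let $\mathbb P_{\bar p}$ be the law of the data when $p_m$ is replaced by $\bar p$. All other kernels, and the law of the starting states, are unchanged. The laws $\mathbb P$ and $\mathbb P_{\bar p}$ have densities $\Lambda(p_m)$ and $\Lambda(\bar p)$ with respect to a common measure. So every event $E$ satisfies
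$$\mathbb P(E,\ \bar p\in\widehat{\mathcal P})\le e^{L_m}\,\mathbb P_{\bar p}(E).\tag{S4}$$
This lets us analyze each test as though its reference model $\bar p$ were true.

***Step 2.*** Let $\bar{\mathbb E}$ denote expectation under $\mathbb P_{\bar p}$, conditional on the data up to and including the first state $S_0$ of a block.

**Lemma S2.** *We always have $\bar{\mathbb E}Y\le(\mathcal B_p^\pi)^jV(S_0)$. For $\pi=\pi^\circ$, the following also hold.*

*(a) If $\bar p=p$ and $\chi(p)\le\chi$, then $\bar{\mathbb E}Y=\mathcal B_p^jV(S_0)$ and $\bar{\mathbb E}Y^2\le H^2(1+\chi)^j$.*

*(b) If $\bar p=p_m$, $j=1$ and $\chi(p_m)\le\chi$, then $\bar{\mathbb E}Y\ge\mathcal B_pV(S_0)-2Hh_p^2(S_0)$ and $\bar{\mathbb E}Y^2\le4H^2(1+\chi)$.*

*Proof.* Put $\nu=\min(p^\pi,2\bar p^\pi)$. Given $(S_t,C_t,A_t)$, multiplication by the $t$th weight replaces the density of $M_t$ by $\nu(\cdot|S_t)\,\mathbb I\{\bar p(\cdot|S_t,A_t)>0\}$. This is at most $p^\pi(\cdot|S_t)$, which depends on neither $C_t$ nor $A_t$. The kernel $K$ does not involve $A_t$, and the return is nonnegative. Iterating over $t$ proves the first claim.

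If $\pi=\pi^\circ$ and $\chi(\bar p)<\infty$, the indicator almost surely removes no mass. In (a), $\nu=p^\pi$, and each weight has conditional second moment at most $1+\chi$ given the past and $S_t$. The return is at most $H$, so (a) follows.

In (b), the weight is at most $2p_m^\pi/p_m$, which gives the second moment bound. The missing mass is $\int(p^\pi-2p_m^\pi)_+\,dm$. It is at most $2h_p^2$, because for $a,b\ge0$,
$$2(\sqrt a-\sqrt b)^2-(a-2b)=(\sqrt a-2\sqrt b)^2\ge0.\qquad∎$$

For each $\pi$, fix $V_\pi\in\mathcal V$ within $\varepsilon$ of $V^\pi$. Then $(\mathcal B^\pi)^jV_\pi\le V_\pi+2\varepsilon$. So every test of $(p_m,V_\pi)$ has $\bar{\mathbb E}Z\le0$, and $\prod_{\rm blocks}(1+Z)$ has mean at most one under $\mathbb P_{\bar p}$.

By (S4), a given test is used and rejects with probability at most $e^{L_m-L}$. Take a union bound over $(\pi,\bar p,U,j,x,y)$. Outside a further event of probability $\delta_0$, all the pairs $(p_m,V_\pi)$ are retained, and so
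$$\underline J(\pi)\le J(\pi)+\varepsilon\quad\text{for all }\pi\in\Pi.\tag{S5}$$

***Step 3.*** From now on $\pi=\pi^\circ$. Choose $x\in\mathcal G\cap[x_0,2x_0)$ and $y\in\mathcal G\cap(x/(2v),x/v]$. These exist because $x_0\le1$ forces $v\le N$, so that $x_0/v\ge(vN)^{-1/2}\ge1/N$.

Condition (b) of the theorem is not random. If it holds, then $k=1$, and we consider every $p$ with reference $\bar p=p_m$ and set $\ell=2h_p^2$. Otherwise we consider every $p$ with $\chi(p)\le\chi$, with reference $\bar p=p$ and $\ell=0$.

For $V\in\mathcal V$ and $1\le j\le k$, take $U$ from part 3 of Assumption 4, and define
$$g_j=\mathcal B_p^jV-V,\qquad I=\mathbb I(U-V>xH),\qquad\phi_j=I\,(U-V)/H\in[0,1].$$
Put $\lambda=y/(104H)$. We have $3k\varepsilon\le xH/4$ and $0\le V+2\varepsilon\le3H$. With all functions evaluated at $S_0$, Lemma S2 gives
$$\bar{\mathbb E}Z\ge\lambda H(\phi_j-xI/4-\ell),\qquad\bar{\mathbb E}Z^2\le\lambda^2(4v+9)H^2I\le\lambda HxI/8 .$$
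Since $Z>-1/2$, we have $(1+Z)^{-1}\le1-Z+2Z^2$. Using $xI\le\phi_j$, it follows that
$$\bar{\mathbb E}(1+Z)^{-1}\le\exp\{-\lambda H(\phi_j/2-\ell)\}.$$

Multiply over blocks, and apply Markov's inequality, (S4) and a union bound over $(p,V,j)$. Outside an event of probability $\delta_0$, whenever $\bar p\in\widehat{\mathcal P}$,
$$\lambda H\sum_{\rm blocks}(\phi_j/2-\ell)(S_0)\le L+\sum_{\rm blocks}\ln(1+Z).$$
For a retained pair, the right side is at most $2L$. Together with (S3), this shows that under (a) or (b) every retained pair satisfies
$$\sum_{\rm blocks}\phi_j(S_0)\le832\,vL/x+12c_aL_m\qquad(1\le j\le k).\tag{S6}$$

We pass to population means by the blocking method of Yu (1994).

**Lemma S3.** *Fix a block length $j\le T$ and a finite set $\mathcal F$ of functions $\mathcal S\to[0,1]$. With probability at least $1-2\{|\mathcal F|e^{-L}+N\beta(\tau)\}$, every $\phi\in\mathcal F$ satisfies*
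$$\rho^{\mathcal D}(\phi)\le\frac8N\Big\{j\sum_{\rm blocks}\phi(S_0)+(\tau+j)L\Big\}.$$

*Proof.* List the $B\ge N/(2j)$ blocks in order, and group them by index modulo $\lceil\tau/j\rceil$. Two starting states in a group either lie in different trajectories or are at least $\tau$ steps apart. By the Markov property and induction, the joint law within a group is at total variation distance at most $N\beta(\tau)$ from that of independent draws from $\rho^{\mathcal D}$.

For $b$ independent draws, $e^{-\phi}\le1-\phi/2$ implies that $\sum\phi\ge b\rho^{\mathcal D}(\phi)/2-L$ with probability at least $1-e^{-L}$. Call a group good if this holds for all $\phi\in\mathcal F$. By Markov's inequality, good groups contain at least $B/2$ blocks with the stated probability. On that event,
$$\sum_{\rm blocks}\phi(S_0)\ge B\rho^{\mathcal D}(\phi)/4-\lceil\tau/j\rceil L .$$
Rearranging proves the lemma. ∎

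For each $j\le k$, apply the lemma to the functions $\phi_j$, indexed by $(p,V)$. Apply it once more, with $j=1$, to the functions
$$\psi_p=\min(1,h_p^2/u),\qquad u=c_aL_m/(\tau L).$$
These applications fail with total probability at most $4H|\mathcal P_m||\mathcal V|e^{-L}+4N^2\beta(\tau)\le5\delta_0$. All the exceptional events together thus have probability at most $9\delta_0=\delta$. We work outside them.

Set $\zeta_1=40c_sc_aL_m/N$ and $\zeta_2=40c_s\tau L/N$. From (S6) and $c_svkL/N\le x^2$, we get $c_s\rho^{\mathcal D}(\phi_j)\lesssim x+k(\zeta_1+\zeta_2)$. Also, $(g_j)_+\le H(\phi_j+2x)$. By Assumption 3, every retained pair satisfies
$$\rho_0\{(g_j)_+\}+\rho^{\pi^\circ}\{(g_j)_+\}\lesssim H\{x_0+k(\zeta_1+\zeta_2)\}\qquad(1\le j\le k).\tag{S7}$$

For $p\in\widehat{\mathcal P}$, (S3) gives $\sum_i\psi_p(S_{(i)})\le3\tau L$, and so $\rho^{\mathcal D}(\psi_p)\le40\tau L/N$. Consequently,
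$$\rho^{\pi^\circ}\{h_p^2\,\mathbb I(h_p^2\le u)\}\le\zeta_1,\qquad\rho^{\pi^\circ}(h_p^2>u)\le\zeta_2.\tag{S8}$$
This truncation is what keeps $\tau$ out of the leading term.

***Step 4.*** Let $(p,V)$ attain $\underline J(\pi^\circ)$, and put $\bar V=k^{-1}\sum_{j=0}^{k-1}\mathcal B_p^jV$. This function takes values in $[0,H]$. Since $\mathcal B_p$ is affine,
$$\mathcal B_p\bar V-\bar V=g_k/k,\qquad\bar V-V=k^{-1}\sum_{j=1}^{k-1}g_j .$$

Let $D=\mathcal B_{p_m}\bar V-\mathcal B_p\bar V$, and define $\sigma$ by Lemma S1(ii) with $f=\bar V$. Apply Lemma S1(i) with $F=\mathcal K\bar V(s,\cdot)$ and $c=\mathcal B_{p_m}\bar V(s)$. By Jensen's inequality, this gives
$$|D|\le\min\{H,\ 2h_p\sigma+Hh_p^2\}.$$

Put $z_0=\rho^{\pi^\circ}\{(g_k)_+\}/k$ and $z=z_0+\rho^{\pi^\circ}(|D|)$. Then $\rho^{\pi^\circ}\{(\mathcal B_{p_m}\bar V-\bar V)_+\}\le z$, and hence $\rho^{\pi^\circ}(\sigma^2)\le2H(1+z)$. By (S8) and the Cauchy–Schwarz inequality,
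$$z\le z_0+2\sqrt{2H\zeta_1(1+z)}+H(\zeta_1+\zeta_2).$$
Using $2\sqrt{2H\zeta_1z}\le z/2+4H\zeta_1$, we obtain
$$z\le2z_0+6\sqrt{H\zeta_1}+10H\zeta_1+2H\zeta_2 .$$

Now (1), (S7) and $k\le H$ give
$$J(\pi^\circ)-\underline J(\pi^\circ)\le Hz+\rho_0(\bar V-V)\lesssim H^2x_0/k+H^{3/2}\sqrt{\zeta_1}+H^2\zeta_1+H^2\zeta_2 .$$
By (S5), $J(\widehat\pi)\ge\underline J(\widehat\pi)-\varepsilon\ge\underline J(\pi^\circ)-\varepsilon$. The term $H^2\zeta_1$ is absorbed by (S1). This proves the theorem. ∎

## S.3 Proof of Theorem 3

We build two families indexed by $\theta\in\{-1,1\}^d$. Steps 1–3 treat the case $H\chi\ge c_a$, and Step 4 treats $H\chi<c_a$. In both families $\mathcal A=\{-1,0,1\}$, and we put $w=2/(c_sd)$. Note that $\gamma\ge1/2$.

Both cases end with Assouad's argument. Suppose that the regret is at least
$$\frac{\Gamma}{d}\sum_{j}\pi'(a\ne\theta_j\mid s_j),$$
where the $s_j$ are fixed states and the policy $\pi'$ is computed from the data. Suppose also that flipping one coordinate of $\theta$ changes the law of the data by at most $3/4$ in total variation. Averaged over a uniform $\theta$, each summand then has mean at least $(1-3/4)/2$. So the worst-case expected regret is at least $\Gamma/8$.

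***Step 1. The first family.*** Let $\eta\in(0,1/4]$, and put
$$g=\frac1{8H},\qquad q=\frac{\chi}{2(1+\chi)},\qquad r=\frac q4,\qquad\kappa_i=2-2^{-i}\quad(i\ge0).$$
Since $\chi\ge1/H$, we have $q\ge2g$.

*Actions and mediators.* The confounder equals $-1,0,1$ with probabilities $1/4,1/2,1/4$, and the logged action is $A_t=C_t$. The mediator law does not depend on the state:

- Action $-1$ yields *go* with probability $g$, and *stay* otherwise.
- Action $1$ yields *go* with probability $2g$, and *stay* otherwise.
- Action $0$ yields *reset* with probability $2q$, and otherwise behaves like action $-1$.

*States.* There is an absorbing trap $\bot$ with reward $0$, and there are two states $z^\pm$ with rewards $1/2\pm1/8$. Each component $j\le d$ has an entrance $o_j$ and levels $i=0,1,2,\dots$, all with reward $1/2$. Each level $i\ge1$ is a single *fast* state.

Level $0$ has $2b$ states, labeled $1,\dots,2b$, where $b=8(N+1)^2$. Labels in a set $\Phi$ of size $b$ are *slow*, and the others are fast. The family is indexed by $(\theta,\Phi)$.

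Let $\rho_0$ be uniform on the entrances. Let $\xi$ put mass $w$ on each entrance and mass $2w$ uniformly on each level $0$. The remaining mass of $\xi$ is split equally between $z^\pm$.

*Transitions from states other than $\bot$.* After *reset*, the next state is drawn from $\xi$ if $C_t=0$, and is $\bot$ otherwise. After any other mediator, the following rules apply.

- The states $z^\pm$ do not move.
- The entrance $o_j$ moves to a uniform slow state of component $j$ on *go*, and does not move on *stay*.
- A state at level $i$ of component $j$ *exits* with probability $g$. It then moves to $z^\pm$ with probabilities $\frac12\{1\pm\theta_j\eta\kappa_i\,\mathbb I(C_t=0)\}$.
- With a further probability $r$, a fast state *gambles*. It then moves to level $i+1$ with probability $\kappa_i/\kappa_{i+1}$, and otherwise to $z^\pm$ with equal probabilities.
- A state that neither exits nor gambles does not move.

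***Step 2. Assumptions and regret.*** The logged chain never enters $\bot$, and it restarts from $\xi$ with probability $q$ at every step. Let $\rho^{\mathcal D}$ be its stationary law off $\bot$. Then $\beta(t)\le(1-q)^t\le\{1-1/(4H)\}^t$.

*Function classes.* Let $\mathcal P_m=\{p_m\}$. Let $\Pi$ consist of the $2^d$ policies that play $\pm1$ at the entrances and $-1$ elsewhere. The chi-square divergence between the mediator laws of actions $\pm1$ is at most $2g$ in either direction. For every policy in $\Pi$, it follows that
$$1+\chi(p_m)\le(1+2g)(1+\chi/2)\le1+\chi .$$

Consider the functions that equal $0$ at $\bot$, equal $H/2\pm H/8$ at $z^\pm$, and equal $H/2+\kappa_iu_j$ throughout level $i$ of component $j$, for some numbers $u_j$. Their values at the entrances are arbitrary. A gamble preserves the mean of such a function. Hence the Bellman operator of any policy that avoids action $0$ preserves this form, and it maps
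$$u_j\mapsto\gamma\{(1-g)u_j+\theta_j\eta/128\}.$$
On these functions the operator does not depend on $\Phi$.

Let $\mathcal V$ contain the value functions for all pairs $(\theta,\pi)$ with $\pi\in\Pi$. Let $\mathcal U$ contain their images under the first $\lfloor H\rfloor$ powers of each of the $4^d$ corresponding operators. Assumption 4 then holds with $\varepsilon=0$ and the stated cardinalities.

*Regret.* Given any $\pi$, let $\pi'$ replace action $0$ by action $-1$. Off $\bot$, we have $V^{\pi'}\in[3H/8,5H/8]$. Under intervention, a reset leads to $\bot$ with probability $1/2$, so its continuation value is at most $5H/16$. Hence $\mathcal B^\pi V^{\pi'}\le V^{\pi'}$, and so $V^\pi\le V^{\pi'}$.

The fixed point $u_j^*$ of the map above has sign $\theta_j$, and $|u_j^*|\ge H\eta/288$. If $\pi'$ produces *go* at $o_j$ with probability $\bar g\in[g,2g]$, then
$$V^{\pi'}(o_j)=\frac H2+u_j^*\,\frac{\gamma\bar g}{1-\gamma+\gamma\bar g}.$$
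The derivative of the last fraction in $\bar g$ is at least $8H/25$. So the policy in $\Pi$ that plays $\theta_j$ at each $o_j$ is optimal, and
$$J(\pi^*)-J(\pi)\ge\frac{H\eta}{7200\,d}\sum_j\pi'(a\ne\theta_j\mid o_j).\tag{S9}$$

*Coverage.* Actions $\pm1$ have probability $1/4\ge1/c_a$. The optimal policy visits only entrances, slow states and $z^\pm$. At any time it puts mass at most $1/d$ on each entrance and on each component's set of slow states, and the mass on that set is uniform.

Let $E$ be one such entrance or set. Without a reset, the logged chain leaves $E$ with probability at most $2g\le q$. Thus $\rho^{\mathcal D}(E)\ge qw+(1-2q)\rho^{\mathcal D}(E)$, which gives $\rho^{\mathcal D}(E)\ge w/2=1/(c_sd)$. By symmetry, $\rho^{\mathcal D}$ is uniform on $E$. Finally, $\rho^{\mathcal D}(z^\pm)\ge\xi(z^\pm)\ge1/8\ge1/c_s$. This verifies Assumption 3.

***Step 3. Information in a trajectory.*** Draw $\Phi$ uniformly at random. Call the trajectory with its level-$0$ labels erased the *reduced path*. Its law does not depend on $\Phi$.

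The reduced path contains at most $N+1$ sojourns at level $0$, where a sojourn ends at a move or a reset. Given $\Phi$, the reduced path and the speeds of these sojourns, their labels are independent and uniform on $\Phi$ or its complement. Two labels coincide with probability at most $(N+1)^2/(2b)=1/16$.

Given no coincidence, and averaging over $\Phi$, the labels form a uniform tuple of distinct elements, whatever the speeds. So the law of the data is within $1/16$ of the law obtained by attaching such a tuple to the reduced path. By Pinsker's inequality, it now suffices to show that flipping $\theta_j$ changes the law of the reduced path by at most $1/2$ in KL divergence.

Extend the stationary process to negative times. The pairs $(A_t,M_t)$ are independent and identically distributed, with a law free of $\theta$. Reveal all of them, and reveal the reduced path back to the last restart at or before time $0$. This can only increase the divergence.

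Let $K_t$ be the conditional KL divergence of the next reduced state at step $t$, given the reduced path since the preceding restart and the action–mediator pairs. It depends only on variables up to time $t$. A step $t<0$ is revealed only if there is no reset at times $t+1,\dots,-1$, and this event is independent of $K_t$. By the chain rule and stationarity, the total divergence is at most
$$(N+1/q)\,\mathbb EK_0\le5N\,\mathbb EK_0 .$$

We have $K_0=0$ unless two events occur. The first is that $A_0=0$ and $M_0\ne\textit{reset}$. It has probability $1/\{2(1+\chi)\}$ and is independent of the past. The second is that $S_0$ lies at some level $i$ of component $j$.

Suppose both occur. Let $f$ be the conditional probability that $S_0$ is fast. It does not depend on $\theta$, which affects only the destination of an exit. Put
$$W=g+fr(1-\kappa_i/\kappa_{i+1})\ge g+fr2^{-i-2}.$$
The next state is $z^\pm$ with probability $(W\pm g\theta_j\eta\kappa_i)/2\ge W/4$. All other transition probabilities are free of $\theta$. Bounding KL divergence by chi-square divergence gives $K_0\le32g^2\eta^2/W$.

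We bound the expectation of $1/W$ over the second event by splitting it into three cases.

1. *Level $0$, with the last restart at $o_j$.* This has probability at most $\sum_{t\ge0}q(1-q)^t\,w\cdot2gt\le2gw/q$. Since $W\ge g$, the contribution is at most $2w/q$.

2. *Level $0$, with the last restart at that level $t$ steps ago.* This has probability at most $2wq(1-q)^t$. The odds of fast against slow are $\{(1-g-r)/(1-g)\}^t$, which lies between $(1-q/2)^t$ and $1$. So $f\ge(1-q/2)^t/2$. Since $1-q\le(1-q/2)^2$, the total contribution is at most
$$\sum_{t\ge0}\frac{16wq}{r}(1-q/2)^t=\frac{128w}{q}.$$

3. *Level $i\ge1$.* Here $f=1$. Let $\mu_i$ be the stationary mass of the fast states at level $i$ of component $j$. Stationarity gives $q\mu_0\le qw$ and $q\mu_i\le r\mu_{i-1}$, so $\mu_i\le4^{-i}w$. The total contribution is at most $\sum_{i\ge1}4^{-i}w\,2^{i+2}/r=16w/q$.

Adding the three cases and using $2(1+\chi)q=\chi$, we obtain
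$$\mathbb EK_0\le\frac{32g^2\eta^2}{2(1+\chi)}\cdot\frac{146w}{q}=\frac{73\eta^2w}{H^2\chi}.$$
Take $\eta=\min\{1/4,\ H\sqrt{\chi/(730Nw)}\}$. The total divergence is then at most $1/2$. By (S9) and Assouad's argument, some member has expected regret at least a constant times $\min\{H,H^2\sqrt{c_s\chi d/N}\}$. This proves the theorem when $H\chi\ge c_a$.

***Step 4. The second family.*** Let $\eta\in(0,1/2]$. The states are $(j,x)$ for $j\le d$ and $x\in\{0,1\}$, with reward $x$, together with an idle state with reward $0$. Let $\rho_0$ be uniform on the $2d$ non-idle states. Let $\xi$ put mass $w/2$ on each of them and the rest on the idle state. The logged action is $\pm1$ with probability $1/c_a$ each, and $0$ otherwise.

At $(j,x)$, action $a$ yields *stay* with probability $\gamma$. It yields the mediators $1$ and $0$ with probabilities $(1+a\theta_j\eta)/(2H)$ and $(1-a\theta_j\eta)/(2H)$. The idle state uses the same law with $\eta=0$.

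With probability $1/H$, independently of everything else, the next state is drawn from $\xi$. Otherwise $(j,x)$ moves to $(j,M_t)$ if $M_t\ne\textit{stay}$, and in all remaining cases the state does not move.

*Assumptions.* By symmetry $\rho^{\mathcal D}=\xi$, and $\beta(t)\le\gamma^t$. Every policy puts mass at most $1/d$ on each component at each time, and the idle state has $\xi$-mass at least $3/4$. So state coverage holds.

Let $\mathcal P_m$ contain the $2^d$ mediator laws. Let $\Pi$ contain the $2^d$ policies that play a fixed sign on each component and play $1$ at the idle state. These policies satisfy action coverage. Define $\mathcal V$ and $\mathcal U$ as in Step 2.

Any two of the mediator distributions above have chi-square divergence at most $8\eta^2/H$. Hence $\max_p\chi(p)\le\chi$ whenever $\eta^2\le H\chi/8$.

*Regret.* The policy that plays $\theta_j$ on component $j$ has $V(j,1)-V(j,0)=1/(1-\gamma^3)\ge H/3$. Relative to this policy, action $a$ on component $j$ has one-step loss
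$$\frac{\gamma^2\eta(1-a\theta_j)}{2H(1-\gamma^3)}\ge\frac\eta{24}\,\mathbb I(a\ne\theta_j).$$
The policy is therefore optimal.

Under any policy, condition on starting in component $j$ and on no redraw from $\xi$ before time $t$. By induction, $x=0$ then has probability at least $1/4$ at time $t$. So the discounted number of visits to $(j,0)$ is at least $\sum_t\gamma^{2t}/(4d)\ge H/(8d)$. By (1),
$$J(\pi^*)-J(\pi)\ge\frac{H\eta}{192\,d}\sum_j\pi\{a\ne\theta_j\mid(j,0)\}.$$

*Information.* Flipping $\theta_j$ changes only the mediator law on component $j$ under actions $\pm1$. By the chain rule, the KL divergence of the trajectory is at most $Nw(2/c_a)(8\eta^2/H)$. This is at most $1/2$ for
$$\eta=\min\Big\{\frac12,\ \sqrt{\frac{H\chi}8},\ \sqrt{\frac{c_aH}{32Nw}}\Big\}.$$
Assouad's argument gives expected regret at least a constant times $\min\{H,\ H^{3/2}\sqrt\chi,\ H^{3/2}\sqrt{c_sc_ad/N}\}$. This proves the theorem when $H\chi<c_a$. ∎
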